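\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{The optimal trade-off between iterations and batch size\\
in convex stochastic optimization with inexact subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the minimization of a convex function of $n$ variables, to accuracy $\varepsilon$ on a set of radius $R$, from minibatches of $r$ noisy $\delta$-subgradients with $\delta\asymp\varepsilon$. Let the noise act in a $k$-dimensional subspace and have level $\sigma$ in each direction, and put $s=\sigma R/(\varepsilon\sqrt r)$. We prove that the optimal number of iterations is
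\[
n+n\min\{k,s\}+ks^2
\]
up to logarithmic factors, for all $k$ and $s$. The best previous bound with logarithmic dependence on the Lipschitz constant was $n+ns^2$. The upper bound $n+ns+ks^2$ also holds when the noise varies from point to point and $k$ is only its effective rank. It is attained by a method with soft cuts from which the second-order effect of the noise is subtracted. A variant of the lower bound shows that, even for $\delta=0$, the batch size of the minibatch Vaidya method cannot be reduced while keeping $\widetilde O(n)$ iterations.

Bibliography: 20 titles.
\end{abstract}

\section{Introduction}

The subject of this paper is nonsmooth convex stochastic optimization in a space of moderate dimension $n$. At each iteration a method names one point and receives a batch of $r$ stochastic subgradients at it. We are interested in methods whose complexity depends on the Lipschitz constant only through a logarithm, as it does for cutting-plane methods. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors.

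Let $\sigma_0$ bound the Euclidean norm of the noise, and put $S=\sigma_0R/\varepsilon$. Any method needs $\Omega(n)$ iterations and $\Omega(S^2)$ samples \cite{NY}. The minibatch ellipsoid method \cite{GZ} makes $\widetilde O(n^2)$ iterations with $r=\widetilde O(S^2)$. Gladin, Gasnikov and Ermakova \cite{GGE} reduced the number of iterations to $\widetilde O(n)$, using the fact that Vaidya's method \cite{V} accepts arbitrary $\delta$-subgradients without accumulating their errors \cite{G+}. The total number of samples is then $\widetilde O(nS^2)$; see also \cite{SZ}. They asked whether the batch can be made $n$ times smaller, and expected a negative answer.

Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} showed that $\sigma_0$ can be replaced here by the noise level $\sigma$ in a single direction. With $s=\sigma R/(\varepsilon\sqrt r)$, their bound is
\[
\widetilde O(n+ns^2)
\]
iterations. This is optimal when the noise fills all $n$ directions. For noise of smaller effective rank $k\approx\sigma_0^2/\sigma^2$, the standard lower bounds give only $n+ks^2$. Whether this additive bound is attainable is Open Problem~1 of \cite{MOSZ}, posed there for noise of bounded variance.

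We close this gap for stochastic $\delta$-subgradients with noise in a $k$-dimensional subspace. The answer is
\[
\widetilde\Theta\bigl(n+n\min\{k,s\}+ks^2\bigr),
\]
so neither of the two previous bounds is sharp in general.

The method is built on continuous exponential weights with a second-order penalty \cite{HAK,EK}. Soft updates of a log-concave density were used in place of cuts in \cite{PPS}. We remove the bias of the penalty with two independent observations, as in learning from noisy data \cite{CSS}. Such a correction destroys concavity, a difficulty known from regression with errors in variables \cite{LW}. The new step is to show that concavity survives on an explicit convex set, and that this set keeps containing the solution.

For small $k$ we combine this method with accuracy certificates \cite{NOR}, in the manner of nested min-min schemes \cite{G+}. The lower bound starts from Nemirovski's chain \cite{N94} and the idea of a wall function \cite{BJLLS}. Its new part is a random linear constraint, masked by the noise, that has to be solved again at every link of the chain.

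\section{Description of the result}

Consider the problem
\begin{equation}\label{problem}
f_*=\min_{x\in Q}f(x).
\end{equation}
Here $Q\subset\R^n$ is a known convex body contained in a ball of radius $R$, and $f$ is convex and continuous. The norm $\|\cdot\|$ is Euclidean, and $x_*$ is a minimizer.

\begin{definition}
A vector $g$ is a $\delta$-subgradient of $f$ at $x$ if $f(y)\ge f(x)+\ip g{y-x}-\delta$ for all $y\in Q$. A random point $\tilde x\in Q$ is an $(\varepsilon,\beta)$-solution of \eqref{problem} if $\PP\{f(\tilde x)-f_*>\varepsilon\}\le\beta$.
\end{definition}

At each iteration the method, which may be randomized, names a point $x\in Q$ and receives the vectors $g(x)+\xi^1,\dots,g(x)+\xi^r$. Here $g(x)$ is a $\delta$-subgradient at $x$ with $\|g(x)\|\le M$. It is chosen when $x$ is first named and is kept if $x$ is named again. The choice may depend on the earlier points, as it does when $g$ comes from a warm-started inner solver.

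The vectors $\xi^l$ are fresh independent draws from a law that may depend on $x$. For some $\sigma>0$ and $1\le k\le n$ it satisfies
\begin{equation}\label{noise}
\E e^{\ip\xi v}\le e^{\sigma^2\|v\|^2/2}\quad(v\in\R^n),
\qquad
\E\exp\frac{\|\xi\|^2}{4k\sigma^2}\le e .
\end{equation}
We call the noise \emph{$k$-dimensional} if, in addition, it lies in a known $k$-dimensional subspace. In that case the first inequality implies the second, because integrating it over a Gaussian $v$ gives
\begin{equation}\label{square}
\E e^{\lambda\|\xi\|^2}\le(1-2\lambda\sigma^2)^{-k/2},\qquad 0\le2\lambda\sigma^2<1 .
\end{equation}
The assumption of \cite{GGE} is
\begin{equation}\label{GGEnoise}
\E\xi=0,\qquad \E\exp(\|\xi\|^2/\sigma_0^2)\le e .
\end{equation}
It implies \eqref{noise} with $k=1$ and $\sigma=\sqrt2\sigma_0$. Throughout,
\[
s=\frac{\sigma R}{\varepsilon\sqrt r},\qquad S=\frac{\sigma_0R}{\varepsilon},
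\]
and $c,C$ denote positive absolute constants.

The main result (Theorems \ref{th:upper} and \ref{th:lower}) is the following. For $k$-dimensional noise, $\delta=\varepsilon/16$ and $MR/\varepsilon\ge Cn^2$, the least number of iterations that guarantees an $(\varepsilon,1/3)$-solution is
\begin{equation}\label{main}
\widetilde\Theta\bigl(n+n\min\{k,s\}+ks^2\bigr).
\end{equation}
For $r=1$ this is the total number of samples. If the total variance $k\sigma^2=\sigma_0^2$ is fixed, its maximum over $k$ is $\widetilde\Theta(n+nS^{2/3}+S^2)$.

Under \eqref{noise} alone, for every $0\le\delta\le\varepsilon/16$, we prove that $\widetilde O(n+ns+ks^2)$ iterations suffice. Finally, Theorem \ref{th:exact} answers the question of \cite{GGE} in its original model $\delta=0$: a method with $\widetilde O(n)$ iterations needs $r=\widetilde\Omega(S^2)$.

\section{The method of corrected weights}\label{sec:method}

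In this section $Q$ lies in the unit ball centered at $0$, and the target accuracy is $1$. We describe the method for a slightly more general oracle, since it will be applied twice.

After the method names $x_t$, a vector $g_t$ and a number $\Delta_t$ are chosen, depending on the past in any way, so that
\begin{equation}\label{cut}
\|g_t\|\le M,\qquad \Delta_t\ge0,\qquad \ip{g_t}{x_t-x_*}\ge\Delta_t-\tfrac18 .
\end{equation}
Here $x_*\in Q$ is a fixed point. The method sees only
\[
\hat g_t=g_t+\xi_t,\qquad \hat g_t'=g_t+\xi_t',\qquad \hat g_t''=g_t+\xi_t''.
\]
The three errors are conditionally independent and identically distributed, and each satisfies
\begin{equation}\label{noise2}
\E e^{\ip\xi v}\le e^{s^2\|v\|^2/2},\qquad
\PP\{\|\xi\|^2>60ks^2u\}\le e^{-u}\quad(u\ge1).
\end{equation}

The parameters of the method are
\begin{equation}\label{param}
\Lambda=nL,\qquad
\eta=\frac{\gamma}{1+s\sqrt L+ks^2/n},\qquad
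N=\Bigl\lceil\frac{128\Lambda}{\eta}\Bigr\rceil .
\end{equation}
Here $\gamma$ is a sufficiently small absolute constant, and $L$ is the least positive integer with $e^L\ge100N(1+M)/\beta$. Thus $L=O(\ln(n(2+M+s)/\beta))$. One more absolute constant $\kappa$ comes from Lemma \ref{lem:step}. Let
\[
H(u)=\begin{cases}u^2,&|u|\le1/4,\\ |u|/2-1/16,&|u|>1/4,\end{cases}
\qquad \psi(u)=u-H(u).
\]
Note that $0\le H(u)\le\min\{u^2,|u|/2\}$. We write $\|g\|_\Sigma^2=g^\top\Sigma g$.

Start from $P_0=Q$ and $\Psi_0(x)=-\Lambda\|x\|^2$. For $t=1,\dots,N$ do the following.
\begin{enumerate}
\item Let $\mu_t$ be the probability density on $P_{t-1}$ proportional to $e^{\Psi_{t-1}}$. Let $x_t$ be its mean and $\Sigma_t$ its covariance. Call the oracle at $x_t$.
\item Put $\eta_t=\min\{\eta,\kappa/\|\hat g_t\|_{\Sigma_t}\}$. The step is called \emph{short} if $\eta_t<\eta$.
\item Put $p_t=\eta_t(\hat g_t'+\hat g_t'')/2$ and $q_t=\eta_t(\hat g_t'-\hat g_t'')/2$, and let
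\[
a_t(x)=\ip{p_t}{x_t-x},\qquad b_t(x)=\ip{q_t}{x_t-x}.
\]
\item Update
\[
\Psi_t=\Psi_{t-1}+\psi(a_t)+b_t^2,\qquad
P_t=\Bigl\{x\in Q:\ \sum_{i\le t}\bigl(|a_i(x)|-\tfrac18\bigr)_+\le N\eta\Bigr\}.
\]
\end{enumerate}
The sets $P_t$ are convex and nested. If some $P_t$ has zero volume, the method stops and fails, and we put $\eta_i=0$ for $i>t$.

\begin{theorem}\label{th:method}
Under \eqref{cut} and \eqref{noise2}, with probability at least $1-\beta$ the method completes all $N=O(nL+nsL^{3/2}+ks^2L)$ steps, and
\[
\sum_{t\le N}\eta_t\Delta_t\le\sum_{t\le N}\eta_t .
\]
\end{theorem}

\begin{remark}
A full step with $\Delta_t\approx1$ raises $\Psi(x_*)$ by about $\eta$, while the noise inside $H$ lowers it by about $\eta^2s^2$. Without the term $b_t^2$ one would need $\eta\lesssim s^{-2}$, which leads to $ns^2$ iterations. The term $b_t^2$ cancels this loss in expectation, so $\eta\approx1/s$ becomes possible. The set $P_t$ is what keeps $\Psi_t$ concave.
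\end{remark}

\begin{remark}
We count oracle calls only. The method uses the mean and covariance of $\mu_t$. The proof shows that, with high probability, all the densities $\mu_t$ are log-concave.
\end{remark}

\section{Proof of the main result}

\subsection{Convergence of the method}

We use three known facts.
\begin{enumerate}
\item[(F1)] A real log-concave variable $a$ with mean $0$ and variance $\alpha^2>0$ satisfies $\PP\{|a|>u\alpha\}\le e^{1-u}$ \cite{LV}.
\item[(F2)] Let a density on a convex set be proportional to $e^\Psi$, with $\Psi+\Lambda\|x\|^2/2$ concave. Then its covariance is at most $I/\Lambda$ \cite{BL}. Applying this to its exponential tilts gives $\E e^{\ip v{x-\E x}}\le e^{\|v\|^2/(2\Lambda)}$.
\item[(F3)] Let $X_1,\dots,X_N$ be symmetric $n\times n$ martingale differences with $\|X_i\|\le b$, whose conditional second moments have sum at most $VI$. Then the probability that $\lambda_{\min}(\sum_{i\le t}X_i)\le-u$ for some $t$ is at most $n\exp(-u^2/(2V+2bu/3))$ \cite{T}.
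\end{enumerate}

\begin{lemma}\label{lem:step}
There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $x$ have a density as in \textup{(F2)}, with mean $\bar x$ and covariance $\Sigma$. Let $a=\ip p{\bar x-x}$ and $b=\ip q{\bar x-x}$, where $\|p\|_\Sigma\le2\kappa$ and $\|q\|^2\le\kappa^2\Lambda$. Then $\E e^a\le2$ and
\[
\E e^{\psi(a)+b^2}\le1-\tfrac14\|p\|_\Sigma^2+C\|q\|^2/\Lambda .
\]
\end{lemma}

\begin{proof}
For all real $u$,
\[
e^{\psi(u)}\le1+u-u^2/2+C|u|^3e^{|u|}.
\]
For $|u|\le1/4$ this is Taylor's formula, and otherwise it follows from $\psi(u)\le|u|$.

Put $\alpha=\|p\|_\Sigma$. For small $\kappa$, (F1) gives $\E e^{2|a|}\le4$ and $\E|a|^3e^{|a|}\le C\alpha^3$. Hence $\E e^a\le2$. Since $\E a=0$, also $\E e^{\psi(a)}\le1-\alpha^2/4$.

By (F2), $b$ is sub-Gaussian with variance parameter $\|q\|^2/\Lambda$. Therefore
\[
\E e^{\psi(a)}(e^{b^2}-1)\le2\bigl(\E b^4e^{2b^2}\bigr)^{1/2}\le C\|q\|^2/\Lambda .\qedhere
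\]
\end{proof}

In the rest of this subsection the constants $C$ do not depend on $\gamma$. Put $\nu=\eta s$ and $\rho^2=60k\nu^2L$. From \eqref{param} we have $n\le\Lambda\le N$ and
\begin{equation}\label{small}
\begin{gathered}
\eta\le\gamma,\qquad \nu^2L\le\gamma^2,\qquad 128\Lambda\le N\eta\le129\Lambda,\\
Nk\nu^2\le129\gamma n\Lambda,\qquad \rho^2\le60\gamma^2n,\qquad N\rho^2\le C\gamma\Lambda^2 .
\end{gathered}
\end{equation}
Introduce the scaled errors $\zeta_i'=\eta_i\xi_i'$, $\zeta_i''=\eta_i\xi_i''$ and $\zeta_i=(\zeta_i'+\zeta_i'')/2$. Conditionally on everything up to the choice of $\eta_i$, the vectors $\zeta_i'$ and $\zeta_i''$ are independent, identically distributed and sub-Gaussian with variance parameter $\nu^2$. Write $\E_i$ for this conditional expectation. Put
\begin{gather*}
d_i=\eta_i\ip{g_i}{x_i-x_*}\ge-\eta_i/8,\qquad
z_i'=\ip{\zeta_i'}{x_i-x_*},\qquad z_i''=\ip{\zeta_i''}{x_i-x_*},\\
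D_i=\mathbf 1\{d_i\le\tfrac18\}\bigl((\tfrac12-d_i)(z_i'+z_i'')-z_i'z_i''\bigr).
\end{gather*}

\begin{lemma}\label{lem:events}
With probability at least $1-\beta$, the following hold for all $t\le N$:
\begin{enumerate}
\item[(a)] $\eta\|\xi_t\|,\ \eta\|\xi_t'\|,\ \eta\|\xi_t''\|\le\rho$, and $|a_t(x_*)-d_t|\le1/32$;
\item[(b)] $\sum_{i\le t}D_i\ge-2\Lambda$;
\item[(c)] for every $\mathcal I\subset\{1,\dots,t\}$ with $|\mathcal I|\le8N\eta$,
\[
\sum_{i\le t,\ i\notin\mathcal I}p_ip_i^\top-\sum_{i\le t}q_iq_i^\top\succeq-\frac\Lambda2 I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $a_t(x_*)-d_t=(z_t'+z_t'')/2$ is sub-Gaussian with parameter $2\nu^2\le2\gamma^2/L$. Together with \eqref{noise2}, this shows that (a) fails with probability at most $5Ne^{-L}$.

(b) Let $d_i\le1/8$ and $h=1/2-d_i$, so that $|h|\le1$. Let $0<\lambda\le1$. Integrate over $z_i''$, then apply the Cauchy--Schwarz inequality and \eqref{square}:
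\[
\E_ie^{-\lambda D_i}\le\E_ie^{-\lambda hz_i'+2\lambda^2\nu^2(h-z_i')^2}
\le e^{8\lambda^2\nu^2}(1-64\lambda^2\nu^4)^{-1/4}\le e^{9\lambda^2\nu^2}.
\]
Take $\lambda=1/n$. By the maximal inequality for nonnegative supermartingales and \eqref{small}, (b) fails with probability at most $\exp(-2L+9N\nu^2/n^2)\le e^{-L}$.

(c) For a unit vector $v$ put $\alpha_i=\eta_i\ip{g_i}v$ and $z_i=\ip{\zeta_i}v$. The quadratic form in (c) equals $\sum_{i\le t}v^\top Y_iv-T(v)$, where
\[
Y_i=\tfrac12\bigl(\zeta_i'\zeta_i''^\top+\zeta_i''\zeta_i'^\top\bigr),\qquad
T(v)=\sum_{i\in\mathcal I}z_i^2-\sum_{i\le t,\ i\notin\mathcal I}(\alpha_i^2+2\alpha_iz_i).
\]

We first bound $T$. The variable $z_i$ is sub-Gaussian with parameter $\nu^2/2$. For $\lambda=1/(2\nu^2)$ we therefore have
\[
\E_ie^{\lambda z_i^2}\le\sqrt2,\qquad \E_ie^{-\lambda(\alpha_i^2+2\alpha_iz_i)}\le1 .
\]
Hence, for fixed $t$, $\mathcal I$ and $v$,
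\[
\PP\{T(v)>\Lambda/8\}\le2^{|\mathcal I|/2}\exp\bigl(-\Lambda L/(16\gamma^2)\bigr).
\]
Let $v$ run over an $e^{-2L}$-net of the sphere. The number of triples $(t,\mathcal I,v)$ is at most $N(N+1)^{8N\eta}(3e^{2L})^n\le e^{C\Lambda L}$. For small $\gamma$, with probability at least $1-e^{-L}$, all of them satisfy $T(v)\le\Lambda/8$. Under (a), the form $T$ has norm at most $N(M+\rho)^2\le10^{-4}e^{2L}$. Thus $T\le\Lambda/4$ on the whole sphere.

To bound $\sum Y_i$, replace each of $\zeta_i',\zeta_i''$ by zero when its norm exceeds $\rho$, and call the resulting matrix $\bar Y_i$. Under (a), $\bar Y_i=Y_i$. The two truncated vectors are conditionally independent and have the same mean, so $\E_i\bar Y_i\succeq0$. Also $\|\bar Y_i\|\le\rho^2$. The inequality $(B+B^\top)^2\preceq2(BB^\top+B^\top B)$ gives $\E_i\bar Y_i^2\preceq\rho^2\nu^2I$. Apply (F3) to $\bar Y_i-\E_i\bar Y_i$ with
\[
u=\Lambda/4,\qquad b=2\rho^2\le C\gamma^2\Lambda/L,\qquad V=N\rho^2\nu^2\le C\gamma^3\Lambda^2/L .
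\]
With probability at least $1-ne^{-L}$, we get $\sum_{i\le t}\bar Y_i\succeq-(\Lambda/4)I$ for all $t$. This proves (c).

The total failure probability is at most $8Ne^{-L}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:method}]
Assume the events of Lemma \ref{lem:events}. Let $\ell_t$ be the number of short steps among the first $t$, and put
\[
G_t=\sum_{i\le t}(d_i)_+,\qquad
B_t=\sum_{i\le t}(-d_i)_+\le\frac18\sum_{i\le t}\eta_i,\qquad
Z_t=\int_{P_t}e^{\Psi_t}dx .
\]

\emph{Concavity.} For $x\in P_t$, the set $\mathcal I=\{i\le t:|a_i(x)|\ge1/4\}$ has at most $8N\eta$ elements. The function $\Psi_t$ has a Lipschitz gradient. Along a segment in $P_t$ with unit direction $v$, its second derivative is almost everywhere
\[
-2\sum_{i\le t,\ i\notin\mathcal I}\ip{p_i}v^2+2\sum_{i\le t}\ip{q_i}v^2-2\Lambda .
\]
By (c) this is at most $-\Lambda$. Thus (F2) applies to every density that the method constructs.

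\emph{The total mass.} By (F2) and (a), each of the three errors at step $t$, multiplied by $\eta$, has $\Sigma_t$-norm at most $\rho/\sqrt\Lambda\le\kappa/4$. Hence $\|p_t\|_{\Sigma_t}\le2\kappa$ at every step, and $\|p_t\|_{\Sigma_t}\ge\kappa/2$ at a short step. Also $\|q_t\|\le\rho$. Lemma \ref{lem:step}, the inclusion $P_t\subset P_{t-1}$ and \eqref{small} give
\begin{equation}\label{mass}
Z_t\le Z_0\exp\bigl(Ct\rho^2/\Lambda-\kappa^2\ell_t/16\bigr)\le\vol(Q)\exp\bigl(\Lambda-\kappa^2\ell_t/16\bigr).
\end{equation}

\emph{The weight of the solution.} If $d_i\le1/8$, then at the point $x_*$
\[
\psi(a_i)+b_i^2\ge a_i-a_i^2+b_i^2=d_i-d_i^2+D_i .
\]
If $d_i>1/8$, then $a_i(x_*)\ge3d_i/4$, so the same expression is at least $a_i(x_*)/2\ge d_i/4$. The squares of the negative $d_i$ sum to at most $N\eta^2\le\Lambda/2$. Using (b) and $\Psi_0\ge-\Lambda$, we obtain
\[
\Psi_t(x_*)\ge G_t/4-B_t-\tfrac72\Lambda .
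\]

Let $Q_*=x_*+e^{-3L}(Q-x_*)$, so that $\vol Q_*=e^{-3\Lambda}\vol Q$. By (a), the functions $\Psi_t$ and $a_i$ are Lipschitz on $Q$ with constant at most $10N^2(1+M)\le e^{2L}$. On $Q_*$ they therefore differ from their values at $x_*$ by at most $1/32$. Consequently
\begin{equation}\label{near}
\Psi_t(x)\ge G_t/4-B_t-4\Lambda,\qquad |a_i(x)-d_i|\le1/16\qquad(x\in Q_*).
\end{equation}
Since $d_i\ge-1/16$, it follows that $(|a_i(x)|-1/8)_+\le(d_i)_+$ on $Q_*$. So $G_t\le N\eta$ implies $Q_*\subset P_t$.

\emph{The solution stays in $P_t$.} We prove $Q_*\subset P_t$ by induction, the case $t=0$ being clear. Suppose it holds for $t$. Comparing \eqref{mass} with \eqref{near} gives
\begin{equation}\label{key}
G_t/4+\kappa^2\ell_t/16\le B_t+8\Lambda .
\end{equation}
If $t<N$, the method makes step $t+1$, and the same two inequalities give $\mu_{t+1}(Q_*)\ge e^{-B_t-8\Lambda}$. By Lemma \ref{lem:step},
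\[
e^{d_{t+1}-1/16}\mu_{t+1}(Q_*)\le\int e^{a_{t+1}}d\mu_{t+1}\le2 .
\]
Hence $d_{t+1}\le B_t+9\Lambda$, and
\[
G_{t+1}\le5B_t+41\Lambda\le\tfrac58N\eta+41\Lambda\le N\eta .
\]
This completes the induction. In particular, the method never stops early.

\emph{The final estimate.} By \eqref{key}, $\ell_N\le16N\eta/\kappa^2\le N/2$. Thus $\sum\eta_t\ge N\eta/2\ge64\Lambda$. By \eqref{cut} and \eqref{key},
\[
\sum\eta_t\Delta_t\le G_N-B_N+\frac18\sum\eta_t
\le3B_N+32\Lambda+\frac18\sum\eta_t\le\sum\eta_t .\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{th:upper}
Let $0\le\delta\le\varepsilon/16$, let \eqref{noise} hold, and put $L=\ln(n(2+s+MR/\varepsilon)/\beta)$. Then an $(\varepsilon,\beta)$-solution of \eqref{problem} can be found in
\[
O(nL+nsL^{3/2}+ks^2L)
\]
iterations. If the noise is $k$-dimensional, it can also be found in
\[
O(nkL^{5/2}+ks^2L^{3/2})
\]
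iterations.
\end{theorem}

\begin{proof}
Translate and rescale so that $Q$ lies in the unit ball and $\varepsilon=1$.

For the first bound, run the method of Section \ref{sec:method}, taking as $\hat g_t,\hat g_t',\hat g_t''$ the means of three batches at $x_t$. The first condition in \eqref{noise2} is immediate. For the second we use the following inequality from \cite{JN}. If independent centered vectors satisfy $\E\exp(\|\xi^l\|^2/\sigma_0^2)\le e$, then
\[
\PP\Bigl\{\Bigl\|\sum_{l\le r}\xi^l\Bigr\|>\sqrt2(1+\lambda)\sigma_0\sqrt r\Bigr\}\le e^{-\lambda^2/3}.
\]
Take $\sigma_0^2=4k\sigma^2$ and $\lambda=\sqrt{3u}$. Condition \eqref{cut} holds with $\Delta_t=f(x_t)-f_*$. By Theorem \ref{th:method} and convexity, $\sum\eta_tx_t/\sum\eta_t$ is the required solution.

For the second bound, let $E$ be the subspace containing the noise and $\Pi$ the orthogonal projector onto it. We construct an oracle of the form \eqref{cut} on the unit ball of $E$, with target point $\Pi x_*$.

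Given $y\in E$, run the center of gravity method on $Q$. At its point $x_j$, cut with the vector
\[
F_j=(I-\Pi)g(x_j)+Me_j ,
\]
where $e_j\in E$ is a unit vector with $\ip{e_j}{\Pi x_j-y}=\|\Pi x_j-y\|$. This vector is observed without noise, and $\|F_j\|\le2M$.

Each cut removes a constant fraction of the volume. After $O(nL)$ cuts the remaining volume is less than $\vartheta^n\vol Q$, where $\vartheta=1/(64(1+M))$. For every $x\in Q$, some point of $x+\vartheta(Q-x)$ has then been cut off, so
\[
\min_j\ip{F_j}{x_j-x}\le4M\vartheta\le1/16 .
\]
If some $F_j$ is zero, this holds at once and we stop. By the minimax theorem there are weights $\lambda_j\ge0$ with sum $1$, computable from the observations, such that
\[
\sum_j\lambda_j\ip{F_j}{x_j-x}\le1/16\qquad(x\in Q).
\]
This is an accuracy certificate in the sense of \cite{NOR}.

Put $h_j=\Pi g(x_j)-Me_j\in E$. Then $g(x_j)=F_j+h_j$ and $\ip{h_j}{\Pi x_j-y}\le0$. For $\bar x=\sum\lambda_jx_j$ and $h=\sum\lambda_jh_j$ we obtain
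\[
f(\bar x)-f_*-\delta\le\sum_j\lambda_j\ip{g(x_j)}{x_j-x_*}\le\frac1{16}+\ip h{y-\Pi x_*}.
\]
So $h$ satisfies \eqref{cut} with $\Delta=f(\bar x)-f_*$ and with $2M$ in place of $M$.

To estimate $h$, take $\lceil\lambda_js^2\rceil$ new batches at each $x_j$ with $\lambda_j>0$. The error lies in $E$ and is sub-Gaussian with variance parameter
\[
\sum_{j:\ \lambda_j>0}\frac{\lambda_j^2s^2}{\lceil\lambda_js^2\rceil}\le1 .
\]
By \eqref{square} it satisfies \eqref{noise2} with $s=1$. The cuts and three independent estimates together cost $O(nL+s^2)$ iterations.

Theorem \ref{th:method}, in dimension $k$ and with $s=1$, uses $O(kL^{3/2})$ such calls. Let $\bar x_t$ be the point produced by call $t$. Then $\sum\eta_t\bar x_t/\sum\eta_t$ is the required solution.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $n\ge2$, $\delta=\varepsilon/16$ and $MR/\varepsilon\ge Cn^2$. Suppose a method finds an $(\varepsilon,1/3)$-solution in $N$ iterations for every problem with $k$-dimensional noise. Then
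\[
N\ge c\Bigl(n+ks^2+\frac n{\ln n}\min\Bigl\{s,\frac k{\ln n}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
By scaling we may choose $R$ and $\varepsilon$ freely. The bound $N\ge cn$ needs no noise. Indeed, minimizing $\ell_\infty$-Lipschitz convex functions on a cube to a small constant accuracy takes $\Omega(n)$ oracle calls, also for randomized methods with bounded error \cite{NY,BGP}.

The term $ks^2$ is also standard. Take $R=\sqrt2$, $\varepsilon=1$ and $f=5k^{-1/2}\sum_{i\le k}\omega_ix_i$ with independent random signs $\omega_i$. The first $k$ coordinates satisfy $|x_i|\le k^{-1/2}$ and carry the noise $\mathcal N(0,\sigma^2I)$. The others range over a unit ball. Changing one sign changes the law of the observations by $100N/(ks^2)$ in relative entropy. If $N\le cks^2$, it changes that law by at most $0.1$ in total variation. The error then has mean at least $4.5$. As it lies in $[0,10]$, it exceeds $1$ with probability at least $0.35$.

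It remains to obtain the third term. Put
\[
\theta=\frac1{96},\qquad
K=\Bigl\lfloor c_0\min\Bigl\{s,\frac k{\ln n}\Bigr\}\Bigr\rfloor,\qquad
k'=\lceil C_0K\ln n\rceil,\qquad m=n-k' .
\]
Here $C_0$ is a large constant, and $c_0$ is then chosen so small that $k'\le k/2$. Thus $m\ge n/2$. We may assume $K\ge2$ and $N\le n^2$, since otherwise the claim already holds. In particular, $n$ is large.

\emph{The function.} Let $v_1,\dots,v_K$ be a uniformly random orthonormal system in $\R^{k'}$. Put $w_0=0$ and $w_j=v_1+\dots+v_j$. Independently, let $A$ be an $m\times k'$ matrix with independent $\mathcal N(0,\alpha^2)$ entries, where $\alpha=5/\theta$. On the set
\[
\{(x,y)\in\R^m\times\R^{k'}:\ \|x\|_\infty\le8\alpha n,\ \|y\|\le\sqrt K\}
\]
define
\begin{gather*}
W_J(y)=\operatorname{dist}\bigl(y,\operatorname{conv}\{w_0,\dots,w_J\}\bigr),\\
f_J(x,y)=\max\Bigl\{\|x-Ay\|_\infty,\ W_J(y),\ \max_{j\le J}\bigl(1-\ip{v_j}y\bigr)\Bigr\},
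\qquad f=f_K .
\end{gather*}
Thus $f_J$ is the maximum of $2m$ \emph{row} pieces $\pm(x-Ay)_i$, the \emph{wall} $W_J$, and $J$ \emph{links}, listed in this order. We have $f\ge0$ and $f(Aw_K,w_K)=0$.

The rows of $A$ satisfy
\[
\E\max_i\|A_i\|^2\le\alpha^2(2k'+4\ln m)\le6\alpha^2k' .
\]
With probability at least $0.95$, all of them have norm at most $8\alpha\sqrt n$. We then call $A$ \emph{regular}. In this case the minimizer $(Aw_K,w_K)$ is feasible.

The actual variables of the problem are $x/(8\alpha n\sqrt m)$ and $y/\sqrt K$, so $R=\sqrt2$. For regular $A$, the gradients of all pieces with respect to these variables have norm $O(n^2)$. We take $\varepsilon=1/2$, so that $\delta=3\theta$, and add the noise $\mathcal N(0,\sigma^2I)$ to the second block. We continue to work in the variables $(x,y)$. There the batch mean, which is a sufficient statistic, has no error in $x$ and has error $\mathcal N(0,\tau^2I)$ in $y$, where
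\[
\tau^2=\frac{\sigma^2}{rK}=\frac{s^2}{8K}.
\]

\emph{The ideal oracle.} It keeps a counter $J$, initially equal to $1$. Suppose a new point $(x,y)$ is named. If $J<K$ and $f_J(x,y)<1-\theta$, we call this point the $J$-th \emph{pass}, denote it by $(x^J,y^J)$, and increase $J$ by one. In either case, the oracle then selects the gradient of the first maximal piece of $f_J$. Repeated points keep their old vector. We regard the output of the method as one more named point.

Given $A$, the history and $v_1,\dots,v_J$, the remaining vectors $v_l$ form a uniformly random orthonormal system in the orthogonal complement. Let $\Pi_J$ be the projector onto the span of $v_1,\dots,v_J$, and put $t_0=\theta/(4\sqrt K)$. Call a run \emph{good} if the following two conditions hold.
\begin{enumerate}
\item[(G1)] At each new point, both before and after the update of $J$, the vector $z=y-\Pi_Jy$ satisfies, for all $l>J$,
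\[
|\ip z{v_l}|\le t_0\|z\|,\qquad |\ip z{w_l-w_J}|\le t_0\sqrt K\|z\| .
\]
\item[(G2)] Whenever the counter reaches $j$, the projection of $v_j$ onto
\[
U_j=\operatorname{span}\{v_1,\dots,v_{j-1},y^1,\dots,y^{j-1}\}
\]
has norm at most $t_0\sqrt K$.
\end{enumerate}
These conditions follow from at most $4K(N+1)+K^2$ inequalities of the form $|\ip e v|\le t_0$. In each of them, conditionally on the past, $e$ is a fixed unit vector and $v$ is uniform on the unit sphere of a space of dimension at least $k'-K$. For (G2), take an orthonormal basis of the part of $U_j$ orthogonal to $v_1,\dots,v_{j-1}$. Each inequality fails with probability at most $2e^{-(k'-K)t_0^2/2}$. For large $C_0$, the run is good with probability at least $0.95$.

\emph{In a good run the selected vectors are $\delta$-subgradients of $f$.} Let $J$ be the counter after the update. The case $J=K$ is clear, so let $J<K$. By (G1), every link not used before the present point has a value in $[1-\theta,1+\theta]$ there. Hence $f_J(x,y)\ge1-\theta$, whether or not a pass has just occurred. Since $W_K\le W_J$, we get
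\[
f(x,y)\le f_J(x,y)+2\theta .
\]

It now suffices to show that the linearization of the selected piece is at most $f+\theta$ everywhere. For a row or a link this is clear. For the wall, the linearization is $y'\mapsto\ip u{y'-\pi}$. Here $\pi$ is the projection of $y$ onto $\operatorname{conv}\{w_0,\dots,w_J\}$, and $u=(y-\pi)/\|y-\pi\|$. This function is nonpositive at $w_0,\dots,w_J$. For $l>J$, the inequality $\|y-\pi\|\ge\|z\|$ and (G1) give
\[
\ip u{w_l-\pi}\le\ip u{w_l-w_J}=\frac{\ip z{w_l-w_J}}{\|y-\pi\|}\le\theta .
\]
The linearization is $1$-Lipschitz, so it is at most $W_K+\theta$ everywhere, as required.

The real oracle acts as the ideal one, except that it substitutes an exact subgradient whenever the selected vector is not a $\delta$-subgradient. It is admissible for regular $A$, and it agrees with the ideal oracle on good runs.

\emph{Success requires $K-1$ well-separated passes.} In a good run, every point named while $J<K$ has $f\ge1-\ip{v_K}y\ge1-\theta>\varepsilon$. A successful good run therefore makes $K-1$ passes in its $N$ iterations.

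At the $j$-th pass we have $\ip{v_j}{y^j}>\theta$ and $W_j(y^j)<1$. The second inequality implies $\|y^j-\Pi_{j-1}y^j\|\le2$. Let $q$ be the projection of $v_j$ onto $U_j$. It is orthogonal to $v_1,\dots,v_{j-1}$, and $\|q\|\le\theta/4$ by (G2). Hence
\[
\ip{v_j-q}{y^j}\ge\theta-2\|q\|\ge\theta/2 .
\]
The vector $v_j-q$ has norm at most $1$ and is orthogonal to $U_j$. Thus, for all $j<K$,
\begin{equation}\label{event}
\operatorname{dist}\bigl(y^j,\operatorname{span}\{y^1,\dots,y^{j-1}\}\bigr)\ge\theta/2,
\qquad \|x^j-Ay^j\|_\infty\le1 .
\end{equation}
Let $\mathcal E$ be the event that $K-1$ passes occur in the $N$ iterations and satisfy \eqref{event}. With the ideal oracle, $\PP(\mathcal E)\ge2/3-0.1\ge1/2$.

\emph{Counting information.} Let $\mathcal T$ consist of all the $v_j$, the random seed of the method and, for each iteration with the ideal oracle, the pass indicator, the index of the selected piece and the noisy answer. The passes are determined by $\mathcal T$.

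Suppose $A$ is replaced in \eqref{event} by a copy independent of $\mathcal T$. Given the previous products, $\ip{A_i}{y^j}$ is then Gaussian with standard deviation at least $\alpha\theta/2=5/2$. It falls into a given interval of length $2$ with probability less than $1/e$. So under the product of the laws of $A$ and $\mathcal T$, the event $\mathcal E$ has probability at most $e^{-m(K-1)}$. The data processing inequality now bounds the mutual information:
\[
I(A;\mathcal T)\ge\tfrac12m(K-1)-\ln2 .
\]

On the other hand, the $v_j$ and the seed are independent of $A$. At one iteration, the indicator and the index contribute at most $\ln(2(2m+K+1))$. Given them, the answer for a wall or a link contributes nothing. The answer for a row contributes at most
\[
\E\max_i\mathrm{KL}\bigl(\mathcal N(A_i,\tau^2I)\,\|\,\mathcal N(0,\tau^2I)\bigr)\le3\alpha^2k'/\tau^2 .
\]
By the chain rule,
\begin{equation}\label{info}
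\tfrac12m(K-1)-\ln2\le N\Bigl(C\ln n+\frac{24\alpha^2k'K}{s^2}\Bigr).
\end{equation}
Since $K\le s$, the bracket is $O(\ln n)$. Hence $N\ge cnK/\ln n$.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together give \eqref{main}. The same argument, with a smaller exponent, applies to unbiased subgradients.

\begin{theorem}\label{th:exact}
Let $n\ge2$, $\delta=0$ and $MR/\varepsilon\ge Cn^2$. Consider problems with $f(x,\xi)=f(x)+\ip\xi x$, where $\xi$ is Gaussian and satisfies \eqref{GGEnoise}, and with a selection of subgradients fixed in advance. Any method that finds an $(\varepsilon,1/3)$-solution of all such problems needs
\[
N\ge\frac{cn}{\ln n}\min\Bigl\{\Bigl(\frac{S^2}{r\ln n}\Bigr)^{1/11},\Bigl(\frac n{\ln n}\Bigr)^{1/4}\Bigr\}
\]
iterations. In particular, for large $n$, the bound $N\le n\ln^{O(1)}n$ requires $r\ge S^2/\ln^{O(1)}n$.
\end{theorem}

\begin{proof}
Let $K$ be the integer part of $c_0$ times the minimum. As before, assume $K\ge2$ and $N\le n^2$. Repeat the previous construction with
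\[
\theta=\frac1{12K},\qquad t_0=\frac\theta{2K},\qquad k'=\lceil C_0K^4\ln n\rceil\le\frac n2,\qquad \sigma^2=\frac{\sigma_0^2}{4k'} .
\]
Condition \eqref{GGEnoise} holds by \eqref{square}. Delete the wall, and use the links $1-\ip{v_j}y-3\theta j$. Declare a pass when $J<K$, $\|x-Ay\|_\infty\le1$ and $\ip{v_J}y>\theta$. The run is again good with probability at least $0.95$.

Consider a new point of a good run with $J<K$ after the update. Then either $\|x-Ay\|_\infty>1$ or $\ip{v_J}y\le\theta$. In both cases every link with $l>J$ is strictly below $f_J$, because its value is at most $1+\theta-3\theta l$. So the ideal oracle returns the gradient of the first maximal piece of $f$, which is a fixed selection of exact subgradients.

Points named while $J<K$ have $f\ge3/4-\theta>\varepsilon$. At a pass, $\ip q{y^j}\le t_0K=\theta/2$, so \eqref{event} holds. Hence \eqref{info} holds, now with $\alpha=60K$ and $s^2=S^2/(4rk')$. Its bracket is at most
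\[
C\ln n+CK^{11}r\ln^2n/S^2=O(\ln n),
\]
and the claim follows.
\end{proof}

\section{Conclusion}

Formula \eqref{main} describes how the number of iterations depends on the batch size. When $k\ge s\ge1$ and $ks\le n$, making the batch $b$ times larger reduces the number of iterations by a factor of about $\sqrt b$, until it reaches $\widetilde O(n)$. Up to logarithmic factors, no method does better. The earlier bound $ns^2$ loses a factor $s$ in this range.

Two questions are not settled here. The first concerns exact subgradients. The matching lower bound uses $\delta\asymp\varepsilon$ and lets the choice of the $\delta$-subgradient depend on earlier points. For $\delta=0$ the upper bounds remain valid, but Theorem \ref{th:exact} matches them only at the end of the range where the number of iterations is $\widetilde O(n)$.

The second concerns noise about which only \eqref{GGEnoise} is known. For $\delta=\varepsilon/16$, our results place the total number of samples between $\widetilde\Omega(n+nS^{2/3}+S^2)$ and $\widetilde O(n+nS+S^2)$.

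The proof of Theorem \ref{th:method} uses only inequality \eqref{cut}, at the single point $x_*$. It therefore applies without change to any noisy separation oracle that satisfies this inequality and \eqref{noise2}.

\end{document}
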